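# The On-Policy Error Tolerance of KL-Regularized Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical versions of approximate policy iteration (API) fit the critic and the next policy on data from the current policy. Guarantees for KL-regularized API typically also need the errors to be small under a good policy that the algorithm never runs. We remove this requirement in general episodic MDPs, without changing the algorithm. If each update is accurate enough under the current policy alone, the last iterate comes within $O(\delta)$ of every policy whose trajectories are at most $C$ times as likely as under the *initial* policy. This takes $\widetilde O(\log^2 C/\delta^2)$ iterations, whatever the horizon and the numbers of states and actions.

We also determine the accuracy that is needed. If an episode consists of $m$ turns separated by random transitions, and $\log C\le 1/\delta\le C$, the largest tolerable error is
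$$C^{-\Theta(\min\{m,\ \log(1/\delta)\})}.$$
It is polynomial for deterministic dynamics and quasi-polynomial in general, and no choice of step sizes improves it. The guarantee covers Politex, MDPO, VMPO and natural policy gradient with general function approximation. It fails for the KL-constrained update on a two-state MDP.

## 1 Introduction

Approximate policy iteration repeatedly runs a policy, estimates its action values, and moves towards the actions that look better. The move is usually limited by the KL divergence to the previous policy. Lazić et al. (2021) asked whether this divergence should be a regularizer or a constraint. They showed that the constrained update can have linear regret on a noisy two-armed bandit, while the regularized update is mirror descent and averages the noise. They also compared several objectives that implement the regularized update approximately with a parameterized policy.

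All of these objectives are weighted by the distribution of the current policy, and so is the critic's loss. Mirror descent theory instead measures errors under the policy we want to compete with. The usual way to connect the two is to assume that every iterate covers this comparator, or to collect additional exploratory data. The first is an assumption about the output of the algorithm, whose purpose is to stop taking most actions. The second changes the algorithm. This leaves a basic question about the method as it is run:

> *Is KL-regularized policy iteration sound when its errors are controlled only on-policy, and how small must they be?*

The difficulty is a feedback loop. A good action can look bad until the later decisions have been learned. The algorithm then makes it rare, the on-policy losses stop seeing it, and errors can remove it for good.

We show that this loop can be controlled using only the coverage $C$ of the initial policy, and we find its cost. Each random transition can cost another power of $C$ in accuracy, until about $\log(1/\delta)$ powers have accumulated. After that, the horizon costs nothing more. The upper bound allows arbitrary errors in both the actor and the critic. The matching lower bound needs only a critic that returns zero for one state-action pair when that pair is rare.

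The result also separates the two uses of KL divergence in the presence of approximation error. On a two-state MDP with an exponentially accurate critic, the regularized algorithm needs $O(\log^2 C)$ iterations. Exact TRPO, with any fixed or decreasing radius, either needs $C^{\Omega(1)}$ iterations or never succeeds.

## 2 Preliminaries

We consider an episodic MDP with finite state space $\mathcal X$, finite action space $\mathcal A$ and a random initial state. Every state is reachable, and every trajectory $\omega=(x_1,a_1,x_2,\dots)$ reaches a terminal state within $H$ actions. The rewards $r(x,a)$ are nonnegative, and the return $R(\omega)=\sum_h r(x_h,a_h)$ is at most 1.

A policy $\pi$ has trajectory law $P_\pi$ and expected return $J_\pi=\mathbb E^\pi R$. Comparators may depend on the history. The iterates $\pi_0,\pi_1,\dots$ are Markov, and we write $P_k,J_k,Q_k,V_k$ and $A_k=Q_k-V_k$ for their laws, returns, value functions and advantages. The *on-policy norm* and the Hellinger distance are
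$$\|f\|_\pi^2=\mathbb E^\pi\sum_h f(x_h,a_h)^2,\qquad D^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$
The distance $D$ bounds total variation, and $D^2$ is at most the KL divergence in either direction.

Cut an episode after each action whose next state is not deterministic. The pieces that contain an action are its *turns*, and $m\le H$ denotes the largest possible number of turns. Contextual bandits have $m=1$, as do deterministic MDPs with a random start, such as text generation from a prompt. In a dialogue, a turn is one complete reply.

Following Chen et al. (2025), we measure how well the initial policy covers $\pi$ by
$$\mathrm{Cov}_C(\pi)=P_\pi\big(P_\pi(\omega)>C\,P_0(\omega)\big).$$
This is zero when the likelihood ratio is bounded by $C$.

## 3 Related work

In phase $k$, API runs $\pi_k$ for $\tau$ episodes, computes an estimate $\widehat Q_k$, and uses it to produce $\pi_{k+1}$. We take all estimates to have values in $[0,1]$.

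### 3.1 Constrained policy updates

TRPO (Schulman et al., 2015) chooses $\pi_{k+1}$ by solving
$$\max_\pi\ \mathbb E^{\pi_k}\sum_h\widehat Q_k(x_h,\pi)\quad\text{s.t.}\quad \mathbb E^{\pi_k}\sum_h \mathrm{KL}\big(\pi_k(\cdot|x_h)\,\|\,\pi(\cdot|x_h)\big)\le\rho_k, \tag{1}$$
where $\widehat Q_k(x,\pi)=\sum_a\pi(a|x)\widehat Q_k(x,a)$. It derives from conservative policy iteration (Kakade and Langford, 2002), whose global guarantee uses restarts from a distribution that covers the comparator. The negative result of Lazić et al. (2021) for (1) is driven by estimation noise at a fixed phase length. Our example in Section 5.2 has no noise.

### 3.2 Regularized policy updates

Politex (Abbasi-Yadkori et al., 2019), which builds on Even-Dar et al. (2009), uses the update
$$\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(\eta\widehat Q_k(x,a)\big). \tag{2}$$
Its analysis tracks the KL divergence from a fixed comparator, so errors enter under the comparator's distribution. They have been controlled in several ways:

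- by excitation or concentrability conditions on all iterates (Abbasi-Yadkori et al., 2019; Liu et al., 2019; Alfano et al., 2023);
- by bounds in the supremum norm (Vieillard et al., 2020);
- by transfer-error assumptions or a fixed covering distribution for the data (Agarwal et al., 2021; Li et al., 2026);
- by exploration bonuses (Agarwal et al., 2020; Levy and Mansour, 2026).

Three recent works are closest to ours. Attias et al. (2026) show that exponential weights with a regression oracle and no bonus has regret $\widetilde O(\sqrt{|\mathcal A|T\log|\mathcal F|})$ in realizable contextual bandits. In that setting their bound is much sharper than what follows from ours. Kim et al. (2026) show that coverage improves during on-policy preference learning, given a batch size above a coverage threshold. Mousavi-Hosseini and Erdogdu (2026) analyze policy gradient for linear autoregressive models with a margin, in terms of the likelihoods of the base model.

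All three concern a single turn. To our knowledge, the error tolerance of the unmodified update has not been determined for MDPs with random transitions, and we show that it is qualitatively different there.

## 4 Convergence and error tolerance

We first define what it means to implement the regularized update accurately on-policy.

**Definition.** A run $\pi_0,\dots,\pi_K$ is *$(\kappa,\varepsilon)$-accurate with step size $\eta$* if the following holds for each $k<K$. There is a function $\widetilde Q_k$ with values in $[0,1]$ and $|\widetilde Q_k-Q_k|\le\kappa$ such that the policy $\psi_k\propto\pi_k\exp(\eta\widetilde Q_k)$ satisfies
$$\mathbb E^{\pi_k}\sum_h D^2\big(\pi_{k+1}(\cdot|x_h),\psi_k(\cdot|x_h)\big)\le\eta^2\varepsilon^2. \tag{3}$$

The choice $\widetilde Q_k=Q_k$ is always allowed, so the slack $\kappa$ only weakens the requirement. The factor $\eta$ puts $\varepsilon$ on the scale of an error in action values. Condition (3) allows $\pi_{k+1}$ to be arbitrary at states that $\pi_k$ visits rarely enough, and to give probability zero to actions that are rare enough.

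**Theorem 1 (On-policy accuracy suffices).** *There is an absolute constant $c_0$ with the following property. For $C\ge1$ and $0<\delta\le1/e$, let*
$$L=\log\frac C\delta,\qquad B=c_0L\min\Big\{m,\log\frac L\delta\Big\},\qquad \kappa=\frac{\delta^2}{100LH}.$$
*Let $0<\eta\le\delta/B$ and $K=\lceil 7L/(\eta\delta)\rceil$. Then every $(\kappa,e^{-B})$-accurate run satisfies, for every policy $\pi$,*
$$J_K\ \ge\ J_\pi-\mathrm{Cov}_C(\pi)-7\delta. \tag{4}$$

The largest permitted step size gives $K=O(L^2\log(L/\delta)/\delta^2)$. Neither this count nor the tolerance $\exp(-c_0L\log(L/\delta))$ depends on $H$, $|\mathcal X|$ or $|\mathcal A|$. By comparison, the direct estimate $P_k\ge e^{-\eta kH}P_0$ for update (2) would require an error exponentially small in $HL/\delta$.

Appendix A contains the proof. The usual potential $\mathrm{KL}(P_\pi\|P_k)$ does not work, because the algorithm may have good reason to abandon parts of $\pi$, and errors can then make the potential infinite. We use a comparator that changes with $k$. It follows $\pi$, but hands control to $\pi_k$ wherever the *conditional* divergence has grown beyond a threshold of order $L$. Such growth certifies that the learner already does better from that point, so the handover loses no value.

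The remaining comparator has conditional divergence $O(L)$ after every history. As in the John–Nirenberg inequality, its log-likelihood ratio then has an exponential tail on the scale $L$. The iterates therefore cover it, outside an event of probability $\delta$, and this justifies using their on-policy errors.

The exponential tail reflects real behavior. Suppose that several successive decisions can each lead, by chance, to the same subproblem, and that this subproblem takes time $\log C$ to learn. Until it is learned, every one of those decisions is suppressed by a power of $C$, and the powers multiply.

**Theorem 2 (Matching lower bound).** *Let $n\ge1$ be an integer and $C\ge4^{n+2}$. There are an MDP with $n$ turns, $n+1$ nonterminal states and two actions, an initial policy, and a critic $\pi\mapsto\widehat Q_\pi$ such that:*

1. *an optimal policy $\pi^*$ has $\mathrm{Cov}_C(\pi^*)=0$;*
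2. *$\|\widehat Q_\pi-Q_\pi\|_\pi\le C^{-n/16}$ for every Markov policy $\pi$;*
3. *update (2), with any sequence of positive step sizes, has $J_{\pi^*}-J_k\ge16^{-n}$ for all $k$.*

The proof is in Appendix B. The step sizes may be adaptive, so they may also be chosen by a KL line search.

To compare the theorems, let $\delta\le2^{-8}$ and $\log C\le1/\delta\le C$. Then $B=O(\log C\cdot\min\{m,\log(1/\delta)\})$, and by Lemma 3 below a critic error of $e^{-B}$ is tolerated. Theorem 2 with $n=\min\{m,\lfloor\frac18\log_2(1/\delta)\rfloor\}$ gives a permanent loss of at least $\sqrt\delta>7\delta$. Hence the largest on-policy critic error $\varepsilon^*$ under which update (2) can guarantee (4) satisfies
$$\log(1/\varepsilon^*)=\Theta\big(\log C\cdot\min\{m,\log(1/\delta)\}\big).$$

Coverage of trajectories cannot be replaced by coverage of state-action pairs. Appendix B also gives an MDP in which $\pi_0$ takes every pair with probability at least $1/16$, yet a critic error of $2^{-(H-1)/8}$ causes a permanent loss of $1/16$.

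## 5 Approximate implementations

### 5.1 Algorithms

The next lemma reduces the hypothesis of Theorem 1 to the losses that actor-critic methods minimize. Let $\widehat\psi_k\propto\pi_k\exp(\eta\widehat Q_k)$.

**Lemma 3.** *Let $\eta\le1$. Suppose that for every $k$,*
$$\big\|(|\widehat Q_k-Q_k|-\kappa)_+\big\|_{\pi_k}\le\varepsilon_1,\qquad \mathbb E^{\pi_k}\sum_h\mathrm{KL}_k(x_h)\le\eta^2\varepsilon_2^2,$$
*where $\mathrm{KL}_k(x)$ is the KL divergence between $\pi_{k+1}(\cdot|x)$ and $\widehat\psi_k(\cdot|x)$, in either direction. Then the run is $(\kappa,\varepsilon_1+\varepsilon_2)$-accurate.*

Only the part of the critic's error above $\kappa$ counts. Inverse-polynomial precision therefore suffices, provided larger errors are rare enough on-policy.

**Politex.** Here $\pi_{k+1}=\widehat\psi_k$, so $\varepsilon_2=0$.

**MDPO, VMPO and the surrogate loss.** We use the forms compared by Lazić et al. (2021). Up to scaling and additive constants, MDPO (Tomar et al., 2020) minimizes the on-policy mean of $\mathrm{KL}(\pi_\theta\|\widehat\psi_k)$. Unconstrained VMPO (Song et al., 2020) minimizes that of $\mathrm{KL}(\widehat\psi_k\|\pi_\theta)$. The surrogate of Chen et al. (2019) adds a nonnegative term to the latter. In each case, the population value of this divergence bounds $\eta^2\varepsilon_2^2$, for any parameterization.

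**Natural policy gradient.** Let $\theta_{k+1}=\theta_k+\eta w_k$, where the vectors $w_k$ and the first two derivatives of $\log\pi_\theta$ are uniformly bounded. With $\widetilde Q_k=Q_k$, Taylor expansion gives
$$\sqrt{\pi_{k+1}}-\sqrt{\psi_k}=\sqrt{\pi_k}\,\Big[\tfrac\eta2\big(w_k^\top\nabla\log\pi_k-A_k\big)+O(\eta^2)\Big].$$
For small enough $\eta$, Theorem 1 therefore applies whenever the on-policy compatible approximation errors $\|w_k^\top\nabla\log\pi_k-A_k\|_{\pi_k}$ are at most $e^{-B}$. No transfer error appears.

We also obtain a sample complexity bound, and a form of noise averaging in which only the bias of the critic has to be small.

**Corollary 4.** *Use the notation of Theorem 1, and let $p\in(0,1)$. In either of the following cases, Politex satisfies (4) with probability at least $1-p$ after $O(L/(\eta\delta))$ phases.*

*(a) Least squares. A finite class $\mathcal F$ of $[0,1]$-valued functions has $\min_{f\in\mathcal F}\|f-Q_\pi\|_\pi\le e^{-B}/2$ for every Markov $\pi$, and $\eta\le\delta/B$. Each $\widehat Q_k$ is the least-squares fit in $\mathcal F$ to the Monte Carlo returns of $\tau\ge c_1e^{2B}H\log(2K|\mathcal F|/p)$ fresh episodes of $\pi_k$, where $c_1$ is an absolute constant.*

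*(b) Noisy critic. The conditional mean $\overline Q_k$ of $\widehat Q_k$ given the past satisfies $\|\overline Q_k-Q_k\|_{\pi_k}\le e^{-B}/2$ almost surely. The step size is below a threshold that is inverse-polynomial in $H$, $L$, $1/\delta$ and $\log(2|\mathcal X||\mathcal A|/p)$.*

Appendix C proves the lemma and the corollary.

### 5.2 Comparison with the constrained update

Update (2) changes the probability of an action by a factor of at most $e^\eta$. A constrained update can spend its entire budget on one rare action. If that action has probability $q$, a radius $\rho$ is enough to reduce it to about $e^{-\rho/q}$ in one step.

**Proposition 5.** *Let $C\ge64$. There are a deterministic MDP with two nonterminal states and optimal return 1, an initial policy with $\mathrm{Cov}_C(\pi^*)=0$, and a critic with on-policy error at most $\exp(-C^{1/4}/4)$ for every policy, such that the following holds. For any nonincreasing positive radii, the exact solutions of (1) satisfy*
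$$J_k\le3/4\quad\text{for all }k\le C^{1/8}/4 .$$
*If $\rho_0\ge C^{-1/4}$, this bound holds for all $k$.*

Appendix D gives the proof. For large $C$, Theorem 1 with $m=1$ and $\delta=0.01$ shows that Politex with the same critic reaches return $0.93$ in $O(\log^2C)$ iterations.

## 6 Discussion

KL regularization does more than average noise. It preserves enough of the initial policy's coverage for on-policy training losses to certify progress against every covered policy. How much coverage survives depends on the number of random transitions in an episode, and not on the number of actions taken. Multi-turn problems can therefore demand far more accurate critics than single-turn problems with the same coverage.

Our bounds match up to constants in the exponent when $\log C\le1/\delta\le C$, and we have not optimized those constants. Outside this range there is a gap. For constant $\delta$, for example, the exponents differ by a factor of up to $\log\log C$. Theorem 2 concerns the error tolerance of on-policy updates and is not an information-theoretic bound: a learner that keeps collecting data with $\pi_0$ retains its coverage. Finally, our setting is episodic, and we do not know the right substitute for trajectory coverage in average-reward problems.

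# Supplementary material

## A Proof of Theorem 1

### A.1 Notation

Fix the run and a comparator $\pi$, and write $P$ and $\mathbb E$ for the comparator's law and expectation. A *prefix* $y$ is an initial segment of a trajectory. It is empty or ends in a state or an action. We write $y'\preceq y$ if $y'$ is a prefix of $y$, and view functions of prefixes as processes revealed one symbol at a time. Define:

- $S_k(y)=\log(P(y)/P_k(y))\in(-\infty,\infty]$, whenever $P(y)>0$;
- $W_k(y)\in[0,1]$, the expected return of the whole episode when $\pi_k$ is followed after $y$;
- $M_k(y)$, the sum of $A_k(x_h,a_h)$ over the actions in $y$;
- $N_k(y)$, the sum of $\operatorname{Var}_{a\sim\pi_k(\cdot|x_h)}A_k(x_h,a)$ over the same steps.

The processes $S_k,M_k,N_k$ do not change at transitions.

Ville's inequality states that a nonnegative supermartingale $F$ reaches level $s$ with probability at most $F(\emptyset)/s$. If $F$ is a nonnegative $P_k$-supermartingale, then $Fe^{-S_k}$ is a $P$-supermartingale. Taking $F=1$ gives, when $S_k(y)<\infty$,
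$$P\Big(\min_{y\preceq y'\preceq\omega}S_k(y')\le S_k(y)-s\ \Big|\ y\Big)\le e^{-s}. \tag{5}$$

Let $j$ be the least positive integer with $2^j\ge(4j+2)(100L/\delta)^2$, and set
$$\Lambda=7L,\qquad b=\Lambda\min\{m+2,\,4j+2\},\qquad t=\eta K .$$
Since $j=O(\log(L/\delta))$, we can choose $c_0$ so that $B\ge1000b$. Then
$$b\ge21L\ge21,\qquad \frac{7L}\delta\le t\le\frac{8L}\delta,\qquad 64\eta b\le1,\qquad 64K\eta^2b\le L. \tag{6}$$

### A.2 The effect of one update

**Lemma A.1.** *Let $Y_k(y)=\max_{y'\preceq y}\big\{(N_k(y')+|M_k(y')|)/32-S_k(y')\big\}$. For $s\ge0$,*
$$P(Y_k(\omega)>s)\le3e^{-s},\qquad P_k\Big(\max_{y\preceq\omega}|M_k(y)|>32s\Big)\le3e^{-s}.$$

*Proof.* We show that $F^\pm=\exp\big((N_k\pm M_k)/32-W_k^2/8\big)$ are $P_k$-supermartingales.

At an action, $W_k$ moves from $W$ to $W'=W+A$, where $A$ has mean zero and variance $v$. The variable $U=\pm A/32+(W^2-W'^2)/8$ has mean $-v/8$ and satisfies $|U|\le9|A|/32$. Since $e^U\le1+U+U^2$, the mean of $e^U$ is at most
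$$1-\frac v8+\frac{81v}{1024}\le e^{-v/32}.$$
This offsets the increment $v/32$ of $N_k/32$.

At a transition where $W'$ has variance $v$, the variable $U=(W^2-W'^2)/8$ has mean $-v/8$ and second moment at most $v/16$. So the mean of $e^U$ is at most 1.

Apply Ville's inequality to $F^\pm e^{-S_k}$ under $P$ and to $F^\pm$ under $P_k$. Both claims follow because $F^\pm(\emptyset)\le1$ and $2e^{1/8}\le3$. ∎

Consider the exact update $\psi_k^\circ\propto\pi_ke^{\eta A_k}$. At each state its log-normalizer lies between $0$ and $\eta^2\operatorname{Var}_{\pi_k}A_k$. Its mean advantage is nonnegative, so it is at least as good as $\pi_k$ after every prefix. Moreover, $\psi_k$ is within a factor $e^{2\eta\kappa}$ of $\psi_k^\circ$ at each action. Therefore, when $P_k(y)>0$,
$$-\eta^2N_k(y)-2\eta H\kappa\ \le\ \log\frac{P_{\psi_k}(y)}{P_k(y)}-\eta M_k(y)\ \le\ 2\eta H\kappa, \tag{7}$$
$$\mathbb E^{\psi_k}[R\mid y]\ge W_k(y)-2\eta H\kappa. \tag{8}$$

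The next lemma is the approximate subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024), combined with a change of measure.

**Lemma A.2.** $D(P_{k+1},P_{\psi_k})\le\eta e^{-6b}$.

*Proof.* In this proof, expectations are under $P_{\psi_k}$. Let $\zeta(y)=\sqrt{P_{k+1}(y)/P_{\psi_k}(y)}$. An action at state $x$ multiplies $\zeta$ on average by $1-\frac12D^2(\pi_{k+1}(\cdot|x),\psi_k(\cdot|x))$.

Let $y^*$ be the first prefix at which $\zeta>2$ or $P_{\psi_k}/P_k>e^2$, or the whole trajectory if there is none. Before $y^*$ both ratios are bounded, so (3) gives
$$1-\mathbb E\zeta(y^*)\le s:=e^2\eta^2e^{-2B}.$$
Since $\mathbb E\zeta(y^*)^2\le1$, we have $\mathbb E(\zeta(y^*)-1)^2\le2s$. Using $\zeta\le2(\zeta-1)^2$ for $\zeta>2$, we get $\mathbb E[\zeta(y^*);\zeta(y^*)>2]\le4s$.

Let $F$ be the event that $P_{\psi_k}/P_k$ ever exceeds $e^2$. Keeping only the trajectories on which neither stopping condition occurs gives $\mathbb E\zeta(\omega)\ge1-5s-2P_{\psi_k}(F)$.

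At the first prefix where $P_{\psi_k}/P_k>e^2$, this ratio is at most $e^3$, and (7) gives $M_k>1/\eta$. By Lemma A.1, $P_{\psi_k}(F)\le3e^3e^{-1/(32\eta)}$. Hence
$$D(P_{k+1},P_{\psi_k})=\sqrt{2-2\mathbb E\zeta(\omega)}\le9\eta e^{-B}+16e^{-1/(64\eta)}.$$
Since $1/\eta\ge1000b$, we have $e^{-1/(64\eta)}\le128\eta e^{-1/(128\eta)}\le128\eta e^{-7b}$. The distance is thus at most $2057\eta e^{-7b}\le\eta e^{-6b}$. ∎

We can now describe the update on prefixes that the current policy covers.

**Lemma A.3.** *There are nonnegative functions $\xi_k$ of prefixes, nondecreasing along trajectories, with $\mathbb E\sum_{k<K}\xi_k(\omega)\le\delta$ and the following property. If $S_k(y)\le b$ and $\xi_k(y)\le1$, then*
$$|S_{k+1}(y)-S_k(y)+\eta M_k(y)|\le64\eta^2b+\xi_k(y), \tag{9}$$
$$|S_{k+1}(y)-S_k(y)|\le64\eta b+\xi_k(y), \tag{10}$$
$$W_{k+1}(y)\ge W_k(y)-\xi_k(y). \tag{11}$$

*Proof.* The process
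$$g_k(y)=\frac1{P(y)}\sum_{\omega\succeq y}\Big(\sqrt{P_{k+1}(\omega)}-\sqrt{P_{\psi_k}(\omega)}\Big)^2$$
is a nonnegative $P$-supermartingale. The sum includes trajectories outside the support of $P$. Let $d_k(y)=\max_{y'\preceq y}\sqrt{g_k(y')}$. Integrating Ville's inequality and using Lemma A.2 gives $\mathbb Ed_k(\omega)\le2\sqrt{g_k(\emptyset)}\le2\eta e^{-6b}$.

Set $\xi_k=\xi'+\xi''+\xi'''$, where
$$\xi'=32\eta(Y_k-b)_+,\qquad \xi''=2\eta H\kappa,\qquad \xi'''=4e^bd_k .$$
By Lemma A.1, (6) and $e^{-L}\le\delta$,
$$\mathbb E\sum_k\xi_k(\omega)\le t\big(96e^{-b}+2H\kappa+8e^{-5b}\big)\le\frac{8L}\delta\Big(97e^{-21L}+\frac{\delta^2}{50L}\Big)\le\delta .$$

Now fix $y$ as in the statement, and evaluate all functions at $y$. The definition of $Y_k$ gives $\eta(N_k+|M_k|)\le64\eta b+\xi'$. Write $\widetilde S=\log(P(y)/P_{\psi_k}(y))$. By (7),
$$|\widetilde S-S_k+\eta M_k|\le64\eta^2b+\xi'+\xi'',\qquad|\widetilde S-S_k|\le64\eta b+\xi'+\xi''\le2 .$$
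In particular, $\widetilde S\le2b$.

Consider the vectors $\sqrt{P_{k+1}(\omega)}$ and $\sqrt{P_{\psi_k}(\omega)}$, indexed by $\omega\succeq y$. Their Euclidean distance is at most
$$d_k\sqrt{P(y)}\le\tfrac14\xi'''\sqrt{P_{\psi_k}(y)}.$$
Comparing their norms gives $|S_{k+1}-\widetilde S|\le\xi'''$, which proves (9) and (10). After normalization the vectors are within $\xi'''/2$ of each other. The two conditional laws given $y$ are therefore within $\xi'''/2$ in total variation. Together with (8), this proves (11). ∎

Call a prefix $y$ *good* if $\sum_k\xi_k(y)\le1$. Prefixes of good prefixes are good. The empty prefix is good, since $\sum_k\xi_k(\emptyset)\le\delta$. Let $\bar\xi_k(\omega)$ be the value of $\xi_k$ at the longest good prefix of $\omega$, and put $\Xi_k=\sum_{i<k}\bar\xi_i$. Then
$$\Xi_K\le1,\qquad \mathbb E\Xi_K\le\delta,\qquad \xi_k(y)\le\bar\xi_k(\omega)\ \text{ for every good }y\preceq\omega .$$

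### A.3 A potential for truncated comparators

From now on we consider only prefixes with $P(y)>0$. A *node* is a prefix that ends in the first state of a turn, or is a complete trajectory. An *edge* is a prefix that ends with the last action of a turn. Nodes and edges alternate along a trajectory. If edge $z$ leaves node $u$, and $u'$ is the next node, then
$$M_k(z)-M_k(u)=W_k(z)-W_k(u),\qquad\mathbb E[W_k(u')\mid z]=W_k(z). \tag{12}$$
The first identity holds because transitions within a turn are deterministic.

A *tree* $T$ is a set of edges that contains all earlier edges of each of its members. A node is *reached* if all edges before it lie in $T$. An *exit edge* is an edge outside $T$ that leaves a reached node. Let $\sigma(\omega)$ be the last reached node of $\omega$.

Summing (12) over the edges of $\omega$ that lie in $T$ gives, for $z\in T$ leaving $u$,
$$\mathbb E[M_k(\sigma)-M_k(u)\mid z]=\mathbb E[W_k(\sigma)\mid z]-W_k(u),\qquad \mathbb EM_k(\sigma)=\mathbb EW_k(\sigma)-J_k. \tag{13}$$
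Although $\sigma$ need not be a stopping time, membership of an edge in $T$ is known before the following transition. This is all that (13) uses.

Suppose $S_k$ is finite on $T$. Define $\Phi=\Phi_k^T$ backwards along trajectories:

- For an exit edge $z$, let $\Phi(z)=1$.
- For $z\in T$ leaving $u$, let $\Phi(z)=S_k(z)-S_k(u)+\mathbb E[\Phi(u')\mid z]$.
- For a reached node $u$, let $\Phi(u)=0$ if no edge of $T$ leaves $u$. Otherwise let $\Phi(u)=\mathbb E[\Phi(z)\mid u]$, where $z$ is the next edge.
- Let $\Phi(\emptyset)$ be the mean of $\Phi$ at the first node.

Let $\chi$ indicate that some edge of $T$ leaves $\sigma$. For a reached node $u$ and an edge $z\in T$ leaving it, the recursion gives
$$\Phi(u)=\mathbb E[S_k(\sigma)-S_k(u)+\chi\mid u],\qquad \Phi(z)=\mathbb E[S_k(\sigma)-S_k(u)+\chi\mid z]. \tag{14}$$
Likewise, $\Phi(\emptyset)=\mathbb E[S_k(\sigma)+\chi]$.

**Lemma A.4.**

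*(i) We have $\Phi(u)\ge0$ at every reached node. Consequently, $S_k(z)-S_k(u)\le\Phi(z)$ for $z\in T$ leaving $u$.*

*(ii) Delete from $T$ any set of edges with $\Phi\ge1$ together with their descendants, or delete all edges below any set of nodes. Then $\Phi$ does not increase on the remaining edges or at $\emptyset$.*

*(iii) If $\Phi\le\Lambda$ on $T$, the probability that $\omega$ has a reached node with $S_k>4j\Lambda$ is at most $2^{-j}$.*

*Proof.* (i) Use backward induction. For $z\in T$ leaving $u$,
$$\Phi(z)\ge\log\frac{P(z|u)}{P_k(z|u)}\ge1-\frac{P_k(z|u)}{P(z|u)}.$$
The last expression is also a lower bound on $\Phi$ at exit edges. Its mean under $P(\cdot|u)$ is nonnegative.

(ii) An earliest deleted edge has its value replaced by 1. A node that loses all its edges has its nonnegative value replaced by 0. In either case, the claim follows because the recursion is monotone.

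(iii) We use the iteration of John and Nirenberg (1961). Fix a reached node $u$, and let $F$ be the event that a later reached node has $S_k>S_k(u)+3\Lambda$. At the first such node $u'$, (i) and (14) give $\mathbb E[S_k(\sigma)\mid u']\ge S_k(u')-1$. Also, (5) gives $\mathbb E[(S_k(u)-S_k(\sigma))_+\mid u]\le1$. Splitting according to $F$,
$$\Lambda\ge\Phi(u)\ge\mathbb E[S_k(\sigma)-S_k(u)\mid u]\ge(3\Lambda-1)P(F\mid u)-1 .$$
Thus $P(F\mid u)\le1/2$.

By (i), one edge of $T$ raises $S_k$ by at most $\Lambda$, so $S_k(u')\le S_k(u)+4\Lambda$. Start at the first node, where $S_k=0$, and restart at each such $u'$. Exceeding $4j\Lambda$ requires at least $j$ successive occurrences of $F$. ∎

### A.4 Updating the comparator

We construct trees $T_0\supseteq\dots\supseteq T_K$ and sets of *discarded* trajectories $\Omega_0\subseteq\dots\subseteq\Omega_K$. Define
$$G_k=R\,\mathbf 1\{\omega\notin\Omega_k\}-\Xi_k,\qquad\lambda_k(z)=2L+1+128k\eta^2b+2\mathbb E[\Xi_k\mid z].$$
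The variables $G_k$ are nonincreasing in $k$, and (6) gives $1\le\lambda_k\le\Lambda$. We maintain three invariants.

- **(I1)** $\Phi_k^{T_k}(z)\le\lambda_k(z)$ for all $z\in T_k$.
- **(I2)** $S_k(u)\le b-\Lambda$ whenever an edge of $T_k$ leaves $u$.
- **(I3)** $W_k(u)\ge\mathbb E[G_k\mid z]$ whenever $z$ is an exit edge of $T_k$ leaving $u$.

**Initialization.** Let $T_0$ consist of the good edges all of whose prefixes have $|S_0|\le L$. Let $\Omega_0$ consist of the trajectories with an edge outside $T_0$. Then (I1) follows from (14), and (I2) from $L\le b-\Lambda$. Invariant (I3) holds because $G_0=0$ on trajectories through an exit edge.

A trajectory fails to be good with probability at most $\delta$, by Markov's inequality. By (5), $S_0$ falls below $-L$ with probability at most $\delta$. Again by (5), the probability that $S_0$ exceeds $L$ but ends at most $\log C$ is at most $\delta$. Therefore
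$$P(\Omega_0)\le\mathrm{Cov}_C(\pi)+3\delta. \tag{15}$$

**The change in potential.** Assume the invariants at time $k$, and let $\sigma$ refer to $T_k$. By (I1), (I2) and Lemma A.4(i), we have $S_k\le b$ on all edges of $T_k$ and all reached nodes. All edges of $T_k$ are good. So Lemma A.3 applies to these edges and to the nodes they leave. In particular, $S_{k+1}$ is finite on $T_k$.

Partition the trajectories according to their exit edge. Those without one have $W_k(\sigma)=R\ge G_k$. Hence (I3) implies
$$\mathbb E[W_k(\sigma)\mid z]\ge\mathbb E[G_k\mid z]\qquad\text{for }z\in T_k\cup\{\emptyset\}.$$

Let $z\in T_k$ leave $u$. Apply (9) at $u$ and at the edge just before $\sigma$, where $S_k,S_{k+1},M_k$ have the same values as at $\sigma$. With (13) and (14), this gives
$$\Phi_{k+1}^{T_k}(z)-\Phi_k^{T_k}(z)\le\lambda_{k+1}(z)-\lambda_k(z)-\eta\big(\mathbb E[G_k\mid z]-W_k(u)\big). \tag{16}$$
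The three processes vanish at the first node, so the same argument gives
$$\Phi_{k+1}^{T_k}(\emptyset)-\Phi_k^{T_k}(\emptyset)\le64\eta^2b+\mathbb E\bar\xi_k-\eta(\mathbb EG_k-J_k). \tag{17}$$

**The next tree.** We prune in two stages.

1. *Drop* every $z\in T_k$ with $\Phi_{k+1}^{T_k}(z)>\lambda_{k+1}(z)$, and remove its descendants. Call the result $T'$.
2. *Close* every node $u$ that has an outgoing edge in $T'$ and satisfies $S_{k+1}(u)>b-\Lambda$. This means removing all edges below $u$ and discarding all trajectories through $u$.

These stages define $T_{k+1}$ and $\Omega_{k+1}$. Invariant (I2) holds by construction. Lemma A.4(ii) gives (I1), for both $T'$ and $T_{k+1}$, and also
$$\Phi_{k+1}^{T_{k+1}}(\emptyset)\le\Phi_{k+1}^{T_k}(\emptyset). \tag{18}$$

To check (I3), let $z$ be an exit edge of $T_{k+1}$ leaving $u$. If $u$ has just been closed or is not good, every trajectory through it is discarded. Then $G_{k+1}\le0$ on those trajectories, and (I3) holds.

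Otherwise $z$ was already an exit edge of $T_k$, or has just been dropped. In both cases,
$$W_k(u)\ge\mathbb E[G_k\mid z].$$
In the first case this is (I3). In the second it follows from (16), (I1) and the rule for dropping. Since $u$ is good and $S_k(u)\le b$, inequality (11) gives
$$W_{k+1}(u)\ge\mathbb E[G_k-\bar\xi_k\mid z]\ge\mathbb E[G_{k+1}\mid z].$$
This completes the construction.

### A.5 The probability of closing

We claim that
$$P(\Omega_K\setminus\Omega_0)\le\delta. \tag{19}$$

Suppose first that $b=(m+2)\Lambda$. A node with an outgoing edge in $T'$ has at most $m-1$ earlier edges. By Lemma A.4(i), each raises $S_{k+1}$ by at most $\Lambda$. So no node is ever closed.

Otherwise $b=(4j+2)\Lambda$. Let $\ell=\lfloor1/(64\eta b)\rfloor$, so that $\ell\ge1/(128\eta b)$. Suppose $u$ is closed in the step from $k$ to $k+1$, and let $k_0$ be the largest multiple of $\ell$ with $k_0\le k$. The node $u$ has an outgoing edge in every $T_i$ with $i\le k$. So (10) applies at $u$ for $i=k_0,\dots,k$, and
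$$S_{k_0}(u)\ge S_{k+1}(u)-64\ell\eta b-1>b-\Lambda-2\ge4j\Lambda .$$
For each $k_0$, Lemma A.4(iii) applied to $T_{k_0}$ bounds the probability of passing through such a node by $2^{-j}$. The number of values of $k_0$ is at most
$$\lceil K/\ell\rceil\le128tb+1\le(4j+2)(100L)^2/\delta .$$
The definition of $j$ now gives (19).

### A.6 Conclusion

Sum (17) and (18) over $k$. The potential at $\emptyset$ starts at most $L+1$ and ends nonnegative. By (6),
$$\eta\sum_{k<K}(\mathbb EG_k-J_k)\le(L+1)+L+1\le4L .$$
Since $t\ge7L/\delta$ and $G_k\ge G_K$, some $k<K$ has $J_k\ge\mathbb EG_K-\delta$. Applying (11) at the empty prefix gives $J_K\ge J_k-\delta$. Finally, (15) and (19) give
$$\mathbb EG_K\ge J_\pi-P(\Omega_K)-\mathbb E\Xi_K\ge J_\pi-\mathrm{Cov}_C(\pi)-5\delta .$$
These three inequalities prove (4). ∎

## B Proof of Theorem 2

The nonterminal states are $s_1,\dots,s_n,w$, the initial state is $s_1$, and the actions are *go* and *stop*. Let $\gamma=1/(8n)$.

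- At $s_i$, *stop* pays $1-\gamma$ and ends the episode.
- At $s_i$ with $i<n$, *go* pays 0 and leads to $s_{i+1}$ or $w$, each with probability $1/2$. At $s_n$, it pays 0 and leads to $w$.
- At $w$, *go* pays 1 and *stop* pays 0. Both end the episode.

There are at most $n$ turns. Let $\pi_0(\text{go}|s_i)=1/2$ and $\pi_0(\text{go}|w)=q=2^n/C$. The policy that always goes has return 1. Its likelihood ratio is at most $2^n/q=C$, which proves the first claim.

Let $\varepsilon=C^{-n/16}$. The critic is exact, except that $\widehat Q_\pi(s_n,\text{go})=0$ whenever $\pi$ takes this pair with probability at most $\varepsilon^2$. This gives the second claim.

For the third, define
$$t_k=\sum_{l<k}\eta_l,\qquad u_i(k)=\log\frac{\pi_k(\text{stop}|s_i)}{\pi_k(\text{go}|s_i)},\qquad U(k)=\sum_{i=1}^nu_i(k).$$
Then $u_i(0)=0$ and
$$u_i(k+1)-u_i(k)=\eta_k\big(1-\gamma-\widehat Q_k(s_i,\text{go})\big).$$
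The policy $\pi_k$ takes the pair $(s_n,\text{go})$ with probability at most $e^{-U(k)}$.

Let $t^*=\frac12\log C$. While $t_k<t^*$, we have $V_k(w)\le qe^{t_k}\le1/4$. Then $\widehat Q_k(s_i,\text{go})\le5/8$, so every $u_i$ increases by at least $\eta_k/4$. At the first $k$ with $t_k\ge t^*$, if there is one,
$$U(k)\ge nt^*/4=\log(1/\varepsilon^2).$$
Whenever this inequality holds, the critic returns 0 at $(s_n,\text{go})$. Then $u_n$ increases by at least $7\eta_k/8$, while each other $u_i$ decreases by at most $\gamma\eta_k$. So $U$ increases, and the inequality persists.

It follows that $u_n(k)\ge0$ for all $k$, and hence $1-V_k(s_n)\ge\gamma/2$. For $i<n$,
$$1-V_k(s_i)\ge\min\big\{\gamma,\ \tfrac12(1-V_k(s_{i+1}))\big\}.$$
Therefore $1-J_k\ge\gamma2^{-n}\ge16^{-n}$. ∎

**State-action coverage is not enough.** Take $n=1$ and replace $w$ by a corridor of $H-1$ states. In each, both actions lead onward, *go* pays $1/(H-1)$, *stop* pays 0, and $\pi_0(\text{go})=1/8$. Then $\pi_0$ takes every pair with probability at least $1/16$.

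The value of the corridor is at most $e^{t_k/(H-1)}/8$. This is at most $1/4$ until time $t^*=(H-1)\log2$. The argument above applies with $\varepsilon^2=e^{-t^*/4}$, and gives $1-J_k\ge1/16$ for all $k$.

## C Proofs of Lemma 3 and Corollary 4

*Proof of Lemma 3.* Let $\widetilde Q_k$ be the pointwise projection of $\widehat Q_k$ onto $[Q_k-\kappa,Q_k+\kappa]$. It takes values in $[0,1]$, and $\Delta=\widehat Q_k-\widetilde Q_k$ has $\|\Delta\|_{\pi_k}\le\varepsilon_1$.

At a fixed state, let $p_s\propto\pi_k\exp(\eta(\widetilde Q_k+s\Delta))$ for $s\in[0,1]$. Since $p_s\le e^\eta\pi_k$,
$$\Big\|\frac{d}{ds}\sqrt{p_s}\Big\|_2^2=\frac{\eta^2}4\operatorname{Var}_{p_s}\Delta\le\eta^2\,\mathbb E_{a\sim\pi_k}\Delta^2 .$$
Integrating over $s$ gives $D^2(\widehat\psi_k,\psi_k)\le\eta^2\mathbb E_{a\sim\pi_k}\Delta^2$ at that state. Also $D^2(\pi_{k+1},\widehat\psi_k)\le\mathrm{KL}_k$. The triangle inequality for $D$ and Minkowski's inequality give (3). ∎

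*Proof of Corollary 4(a).* Condition on $\pi_k$. Let $R_h$ be the return from step $h$ onward, and define the excess loss of one episode by
$$Z_f=\sum_h\big[(f(x_h,a_h)-R_h)^2-(Q_k(x_h,a_h)-R_h)^2\big].$$
Its mean is $\|f-Q_k\|_{\pi_k}^2$, and $|Z_f|\le H$. By Cauchy–Schwarz, its second moment is at most $4H\|f-Q_k\|_{\pi_k}^2$.

Let $\iota=H\log(2K|\mathcal F|/p)/\tau$. By Bernstein's inequality, with probability at least $1-p/K$, every empirical mean of $Z_f$ is within $\frac12\|f-Q_k\|_{\pi_k}^2+O(\iota)$ of its expectation. The least-squares solution then satisfies
$$\|\widehat Q_k-Q_k\|_{\pi_k}^2\le3\min_{f\in\mathcal F}\|f-Q_k\|_{\pi_k}^2+O(\iota)\le e^{-2B}$$
for large enough $c_1$. Take a union bound over $k$, and apply Lemma 3 and Theorem 1 to the realized run. ∎

*Proof of Corollary 4(b).* Let $\eta_1=\min\{\delta/B,\kappa/(2H)\}$, and suppose $\eta\le\eta_1$. Group the phases into blocks of length $N=\lfloor\eta_1/\eta\rfloor$. A block is a single update (2) with step size $\eta'=N\eta\in[\eta_1/2,\eta_1]$. Its critic $\widehat Q$ is the average of the $N$ estimates. We run $K'=\lceil7L/(\eta'\delta)\rceil$ blocks.

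Within a block starting at phase $k$, each action probability changes by a factor between $e^{-\eta'}$ and $e^{\eta'}$. So every phase $i$ in the block satisfies
$$|Q_i-Q_k|\le H\eta'\le\kappa/2,\qquad\|\cdot\|_{\pi_k}\le2\|\cdot\|_{\pi_i}.$$
By Azuma's inequality, all block averages of $\widehat Q_i-\overline Q_i$ are at most $\kappa/2$ in absolute value at every pair, except with probability
$$2K'|\mathcal X||\mathcal A|e^{-N\kappa^2/8}.$$
This is at most $p$ once $\eta$ is below a threshold of the stated form.

On that event, $(|\widehat Q-Q_k|-\kappa)_+$ is at most the block average of $|\overline Q_i-Q_i|$. Its $\pi_k$-norm is therefore at most $e^{-B}$. Apply Lemma 3 and Theorem 1 to the policies at the block boundaries. ∎

## D Proof of Proposition 5

The episode starts at $s$. There, *stop* pays $1/2$ and ends the episode, and *go* pays 0 and leads to $w$. At $w$, *go* pays 1, *stop* pays 0, and the episode ends. The initial policy goes with probability $q=C^{-1/2}\le1/8$ at both states. The optimal policy thus has likelihood ratio $C$.

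Write $p_k=\pi_k(\text{go}|s)$, and note that $J_k\le(1+p_k)/2$. Let $\varepsilon=\exp(-C^{1/4}/4)$. The critic is exact, except that it returns 0 at $(s,\text{go})$ whenever this pair has probability at most $\varepsilon^2$.

**Small radius.** Suppose $\rho_0<\sqrt q$. Pinsker's inequality gives $|p_{k+1}-p_k|\le q^{1/4}$ for every $k$. So $p_k\le1/2$, and $J_k\le3/4$, for all $k\le q^{-1/4}/4=C^{1/8}/4$.

**Large radius.** Suppose $\rho_0\ge\sqrt q$. Once $p_k\le\varepsilon^2$, the critic prefers *stop* at $s$, so no later solution of (1) increases $p_k$. If $q\le\varepsilon^2$, we are done. Otherwise the first update uses exact values, and it suffices to show $p_1\le\varepsilon^2$.

Let $p'=\pi_1(\text{go}|w)$, and write $\mathrm{kl}$ for the binary KL divergence. The first update maximizes $(q-\frac12)p_1+qp'$ subject to
$$\mathrm{kl}(q,p_1)+q\,\mathrm{kl}(q,p')\le\rho_0 .$$
The feasible set is a compact subset of $(0,1)^2$, and the constraint is active at the optimum. The Lagrange conditions give an $\alpha>0$ with
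$$\frac q{p_1}=1+\alpha\big(\tfrac12-q\big)(1-p_1),\qquad\frac{1-q}{1-p'}=1+\alpha p' .$$
Thus $p_1<q<p'$, both ratios are at most $1+\alpha$, and the first is at least $1+\alpha/4$. Omitting the negative terms of the two divergences,
$$\rho_0\le q\log\frac q{p_1}+q\log\frac{1-q}{1-p'}\le2q\log(1+\alpha).$$
It follows that
$$p_1\le\frac{4q}{1+\alpha}\le e^{-\rho_0/(2q)}\le e^{-1/(2\sqrt q)}=\varepsilon^2 .$$
Hence $p_k\le q$ and $J_k\le3/4$ for all $k$. ∎
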